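# How Many Sub-Messages Does Rate Splitting Need?

Claude

*Autonomous unpublished manuscript*

## Sparsification of Gaussian Superposition Schemes and an Exponential Lower Bound for Discrete Networks

*Abstract*—In a single-hop network with $K$ receivers, general rate splitting divides a message into $2^{K-1}$ parts. We study how many of them are needed. We first consider Gaussian networks with fixed channel matrices, where independent Gaussian codewords are added at the transmitters and jointly decoded at the receivers. At the cost of a fraction $\varepsilon$ of each rate, every such scheme can be thinned so that a message of rate $R$, known to $t$ transmitters, has $O(\varepsilon^{-3}(R+t)\log(\Theta/\varepsilon))$ parts. Here $\Theta$ is $K$ plus the sum of $R+t$ over all messages. The bound does not involve the numbers of antennas. A family of interference channels shows that the order $R\log K$ is necessary for small fixed $\varepsilon$. If no loss is allowed, a message sent from one antenna needs exactly $K$ parts in the worst case, and a message sent from $N$ antennas needs $O(K^{N^2})$. In contrast, for superposition coding without binning, we construct a discrete interference channel in which one rate tuple requires all $2^{K-1}$ parts, and 99% of that tuple still requires exponentially many.

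## I. INTRODUCTION

Rate splitting lets a receiver decode a portion of its interference. With two receivers, the Han-Kobayashi scheme [2] uses two parts per message. Farsani [1] asked how much splitting a general single-hop network requires. He proposed one part for each subset of the unintended receivers, which gives the upper bound $2^{K-1}$. This leaves open whether a large network really needs so many parts.

The multi-antenna downlink shows why the question matters. Generalized rate splitting for this channel uses $2^{K-1}$ parts per message and $2^K-1$ streams [3]-[5]. The same count appears in recent work on Gaussian interference channels [6]. Its complexity has motivated the stream elimination and selection algorithms of [4], [5], which are the closest earlier work. There, the number of streams that can be removed for a given loss depends on the channel. Small numbers of layers are also known to work in special topologies, such as the one-to-many channel [7]. We know of no earlier subexponential bound that holds for all channel matrices.

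In this paper we prove the following. The first three items concern sums of independent Gaussian codewords, sent over fixed channels and jointly decoded.

✓ If a fraction $\varepsilon$ of each rate may be lost, the number of parts per unit rate need only be logarithmic in the size of the network. The small scheme is a random sample of the large one. For weighted sum rates with one receiver per message, the size of the network can be replaced by the largest mutual information at a single receiver (Theorem 1).

✓ There are networks in which a message of rate $R$ needs $\Omega(R\log K)$ parts if every user is to keep 99.5% of its rate (Theorem 2).

✓ If no loss is allowed, the number of parts is polynomial in $K$ for any fixed number of transmit antennas. For one antenna the worst case is exactly $K$ (Theorem 3).

✓ For superposition coding without binning on discrete memoryless networks, the bound $2^{K-1}$ is tight. An exponential number of parts can be necessary even if 1% of each rate may be lost (Theorem 4).

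In each case the benchmark is the region of the same class of schemes with unlimited splitting. We make no claim about the capacity region.

We use several known ideas. Motahari and Khandani [8] described the largest decodable set of a receiver by submodular minimization; see also [9]. Our sampling follows the spirit of spectral sparsification [10] and of sampling in matroids and submodular functions [11], [12]. The matrix tail estimate uses the methods of [13], [14]. The main new point is that the *rates* of the parts can serve as sampling weights for all receivers at once.

Logarithms are natural, except in Section III. For quantities $a_\ell$ and a set $B$, we write $a(B)=\sum_{\ell\in B}a_\ell$. The symbol $\preceq$ is the positive semidefinite order, and $x^+=\max(x,0)$.

## II. MAIN RESULTS

Consider a network with $K$ receivers and finitely many messages. Message $m$ is wanted by a nonempty set of receivers. It is known to $t_m\ge1$ transmitters, which have $N_m$ antennas in total. If $X_m\in\mathbb C^{N_m}$ is its contribution to these antennas, receiver $j$ observes $\sum_m H_{jm}X_m$ in $\mathcal{CN}(0,I)$ noise. The matrices $H_{jm}$ are fixed, and each transmitter has a total power constraint. The model includes interference channels, broadcast channels, and the broadcast channel with cognitive relays of [1].

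A *Gaussian scheme* is a finite set $L$ of *parts*. Part $\ell$ belongs to one message $m$, has rate $r_\ell$, and has its own independent $\mathcal{CN}(0,Q_\ell)$ codebook. The codewords are added, and $R_m$ is the total rate of the parts of $m$. There is no binning or time sharing. Put $V_{j\ell}=H_{jm}Q_\ell H_{jm}^\dagger$. A set $D\subseteq L$ is *decodable* at receiver $j$ if it satisfies the usual joint decoding conditions

$$r(B)\le \ln\det\big(Z+V_j(B)\big)-\ln\det Z\quad\text{for all }B\subseteq D,\qquad Z=I+V_j(L\setminus D).\tag{1}$$

A scheme is *valid* if it meets the power constraints and each receiver has a decodable set containing all parts of the messages it wants. Let $\mathfrak R$ be the set of rate tuples of valid schemes.

Validity is preserved by lowering rates and by deleting parts, so we assume $r_\ell>0$ and ignore messages of rate zero. It is also preserved by merging parts of one message that are decoded by the same receivers. Merging gives the bound $2^{K-1}$.

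The first two assertions of the next lemma are essentially those of [8]. The threshold description (2) drives both of our upper bounds.

**Lemma:** *Fix a scheme and a receiver $j$. Let $D$ be a minimizer, of largest cardinality, of*
$$\Phi(D)=r(D)+\ln\det\big(I+V_j(L\setminus D)\big).$$
*Let $Z$ be as in (1) and put $A_\ell=Z^{-1/2}V_{j\ell}Z^{-1/2}$. Then $D$ is decodable, it contains every decodable set, and*
$$D=\{\ell:\operatorname{tr}A_\ell\ge r_\ell\}.\tag{2}$$

*Proof of Lemma)* Condition (1) says that $\Phi(D)\le\Phi(D\setminus B)$ for all $B\subseteq D$. Hence every minimizer is decodable. The function $\Phi$ is submodular. So, for a decodable $D'$,
$$\Phi(D\cup D')\le\Phi(D)+\Phi(D')-\Phi(D\cap D')\le\Phi(D),$$
which gives $D'\subseteq D$. If $\ell\in D$, then $r_\ell\le\ln\det(I+A_\ell)\le\operatorname{tr}A_\ell$. If $\ell\notin D$, then
$$0<\Phi(D\cup\{\ell\})-\Phi(D)=r_\ell+\ln\det(I-A_\ell)\le r_\ell-\operatorname{tr}A_\ell.\qquad∎$$

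***Theorem 1)*** *Consider a valid Gaussian scheme with rate tuple $\mathbf R$, and let $0<\varepsilon<1$.*

*(a) Put $\Theta=K+\sum_m(R_m+t_m)$. The tuple $(1-\varepsilon)\mathbf R$ is achieved by a valid scheme in which each message $m$ has at most*
$$4374\,\varepsilon^{-3}\,(R_m+t_m)\ln(18\Theta/\varepsilon)\tag{3}$$
*parts.*

*(b) Suppose that each message is wanted by one receiver. Put $\Theta=C+\max_m t_m$, where $C=\max_j\ln\det(I+V_j(L))$. For any nonnegative weights, some valid scheme obeys (3) with this $\Theta$ and achieves at least $1-\varepsilon$ times the weighted sum of $\mathbf R$.*

*Proof of Theorem 1)* In both cases set
$$\beta=\varepsilon/9,\qquad z=\big(\beta/(2\Theta)\big)^3,\qquad \eta=2\beta^3/\ln(1/z).$$
Thus $z=e^{-2\beta^3/\eta}\le18^{-3}$ and $\eta\le\beta^3$.

Let $P_{i\ell}$ and $P_{im}$ be the powers that transmitter $i$ spends on part $\ell$ and on message $m$. For a part $\ell$ of $m$, define
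$$\mu_\ell=\frac1\eta\Big(r_\ell+\frac{r_\ell}{R_m}+\sum_{i:P_{im}>0}\frac{P_{i\ell}}{P_{im}}\Big),\qquad \rho_\ell=\frac{r_\ell}{\mu_\ell}\le\eta.$$
Draw independent Poisson variables $n_\ell$ with means $\mu_\ell$. The sampled part $\ell$ has rate $\sigma_\ell=n_\ell\rho_\ell$ and covariance $n_\ell Q_\ell/\mu_\ell$. It disappears if $n_\ell=0$.

*Step 1: Rates, powers and numbers of parts.* Call message $m$ *good* if all of the following hold:

- Its sampled rate is at least $(1-\beta)R_m$.
- Its sampled power at each transmitter $i$ is at most $(1+\beta)P_{im}$.
- Its variables $n_\ell$ sum to at most $2(R_m+t_m+1)/\eta$.

After normalization, each of these $t_m+2$ conditions concerns a sum $\sum c_\ell n_\ell$ with $0\le c_\ell\le\eta$ and mean at most 1. For the rate, the mean equals 1. By the Chernoff bound, each condition fails with probability at most $e^{-\beta^2/(3\eta)}\le z$. Hence
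$$\Pr(m\text{ is not good})\le3t_mz\le\beta t_m/(2\Theta).\tag{4}$$

*Step 2: The undecoded parts.* Fix a receiver, and take $D$, $Z$ and $A_\ell$ from the Lemma for the original scheme. The set $D$ contains all the parts that this receiver wants. Put
$$\Xi=\sum_{\ell\notin D}n_\ell A_\ell/\mu_\ell,\qquad \bar\Xi=\mathbb E\,\Xi=I-Z^{-1}\preceq I.$$
By (2), $A_\ell/\mu_\ell\preceq\eta I$ for $\ell\notin D$.

Let $\psi(u)=e^u-1-u$ and $\theta=\beta/(2\eta)$. Since $\psi(u)\le u^2$ on $[0,1]$, we have for $\ell\notin D$
$$\ln\mathbb E\,e^{\theta(n_\ell-\mu_\ell)A_\ell/\mu_\ell}=\mu_\ell\,\psi(\theta A_\ell/\mu_\ell)\preceq\theta^2\eta A_\ell.$$
Independent Hermitian random matrices $M_\ell$ satisfy $\mathbb E\operatorname{tr}\exp\sum M_\ell\le\operatorname{tr}\exp\sum\ln\mathbb E e^{M_\ell}$ [13, Lemma 3.4]. Since $\operatorname{tr}\exp$ is monotone and $0\preceq\bar\Xi\preceq I$,
$$\mathbb E\operatorname{tr}\psi\big(\theta(\Xi-\bar\Xi)\big)\le\operatorname{tr}\big(e^{\theta^2\eta\bar\Xi}-I\big)\le e^{\theta^2\eta}\operatorname{tr}\bar\Xi.$$
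The function $\psi$ is nonnegative, and $\psi(u)\ge e^u/2$ for $u\ge2$. Also, $\theta\beta\ge2$ and $\operatorname{tr}\bar\Xi\le\ln\det Z$. By Markov's inequality, $\Xi-\bar\Xi$ has an eigenvalue above $\beta$ with probability at most
$$2e^{-\beta^2/(4\eta)}\ln\det Z\le2z\ln\det Z.$$
Outside this event,
$$Z^{-1}+\Xi\preceq(1+\beta)I.\tag{5}$$

*Step 3: The decoded parts.* Put $T_\ell=A_\ell/r_\ell$. We claim that, except with probability at most $4z\,r(D)/\beta^2$,
$$f(B):=\ln\det\Big(I+\sum_{\ell\in B}\sigma_\ell T_\ell\Big)\ge(1-5\beta)\,\sigma(B)\quad\text{for all }B\subseteq D.\tag{6}$$
There are too many sets $B$ for a union bound. We show instead that a violation can be detected from a much smaller subsample.

For $W\succ0$, let $d(W)=\operatorname{tr}(W-I)-\ln\det W\ge0$. Applying $\ln\det M\le\operatorname{tr}(M-I)$ to $M=W^{1/2}(I+A)W^{1/2}$ gives
$$\ln\det(I+A)\le\operatorname{tr}(WA)+d(W)\qquad(A\succeq0).\tag{7}$$
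For a vector $b=(b_\ell)_{\ell\in D}$ of nonnegative integers with sum $|b|$, define
$$W_b=\Big(I+\beta\sum_{\ell}b_\ell T_\ell\Big)^{-1},\qquad x_\ell=\operatorname{tr}(W_bT_\ell),$$
$$\Gamma(b)=\sum_{\ell\in D}\sigma_\ell(1-x_\ell)^+,\qquad \pi(b)=\prod_{\ell\in D}\frac{(\sigma_\ell/\beta)^{b_\ell}}{b_\ell!}.$$
Call $b$ a *witness* if
$$(1-2\beta)\Gamma(b)>d(W_b)+\beta^2|b|.$$
By (2), $\Gamma(0)=0$, so $b=0$ is never a witness.

We first prove that
$$\text{if (6) fails, then }\sum_{b\text{ witness}}\pi(b)\ge\beta.\tag{8}$$
Fix the sample and a violating set $B$. Draw independent Poisson variables $b_\ell$ with means $\sigma_\ell/\beta$ for $\ell\in B$, and put $b_\ell=0$ elsewhere. Each vector $b$ has probability at most $\pi(b)$. By definition,
$$d(W_b)=\ln\det W_b^{-1}-\beta\sum_\ell b_\ell x_\ell.$$
Concavity gives $\mathbb E\ln\det W_b^{-1}\le f(B)$. A Poisson variable $k$ of mean $a$ satisfies $\mathbb E[k\,g(k)]=a\,\mathbb E\,g(k+1)$. Hence, for $\ell\in B$,
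$$\mathbb E[\beta b_\ell x_\ell]=\sigma_\ell\,\mathbb E\operatorname{tr}\big((W_b^{-1}+\beta T_\ell)^{-1}T_\ell\big)\ge\sigma_\ell\,\mathbb E\frac{x_\ell}{1+\beta x_\ell}\ge\sigma_\ell\,\mathbb E\frac{\min(1,x_\ell)}{1+\beta}.$$
For the first inequality, note that the trace equals $\sum_i c_i/(1+\beta c_i)$, where the $c_i$ are the eigenvalues of $W_b^{1/2}T_\ell W_b^{1/2}$ and sum to $x_\ell$.

Therefore the nonnegative variable
$$U=d(W_b)+\beta^2|b|+\sum_{\ell\in B}\sigma_\ell\frac{\min(1,x_\ell)}{1+\beta}$$
has mean at most $f(B)+\beta\sigma(B)<(1-4\beta)\sigma(B)$. By Markov's inequality, $U<(1-3\beta)\sigma(B)$ with probability at least $\beta$. Since $\min(1,x)/(1+\beta)\ge1-\beta-(1-x)^+$, on that event
$$d(W_b)+\beta^2|b|<\sum_{\ell\in B}\sigma_\ell(1-x_\ell)^+-2\beta\sigma(B)\le(1-2\beta)\Gamma(b).$$
This proves (8).

Next fix $b\ne0$ and average over the sample $(n_\ell)$. Apply (1) and (7) to the set $\{\ell\in D:x_\ell<1\}$ in the original scheme. This gives
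$$\mathbb E\,\Gamma(b)=\sum_{\ell\in D}r_\ell(1-x_\ell)^+\le d(W_b).$$
Let $\lambda=2\beta$ and $h_\ell=\rho_\ell(1-x_\ell)^+/\eta\in[0,1]$, so that $\Gamma(b)/\eta=\sum n_\ell h_\ell$. Since $e^{\lambda h}-1\le\lambda h/(1-\lambda)$ on $[0,1]$,
$$\mathbb E\,e^{\lambda\Gamma(b)/\eta}=\exp\sum_\ell\mu_\ell(e^{\lambda h_\ell}-1)\le\exp\frac{\lambda\,d(W_b)}{(1-\lambda)\eta}.$$
As $z=e^{-\lambda\beta^2/\eta}$, the definition of a witness now yields
$$\mathbf 1\{b\text{ witness}\}\le z^{|b|}\,\frac{e^{\lambda\Gamma(b)/\eta}}{\mathbb E\,e^{\lambda\Gamma(b)/\eta}}.$$

The fraction is the density of a law under which the $n_\ell$ are independent Poisson variables with means $\mu_\ell e^{\lambda h_\ell}$. Let $\mathbb E^*$ denote expectation with the larger means $\mu_\ell e^\lambda$. Since $\pi(b)$ is nondecreasing in every $n_\ell$,
$$\mathbb E\sum_{b\text{ witness}}\pi(b)\le\mathbb E^*\sum_{b\neq0}z^{|b|}\pi(b)=\mathbb E^*e^{z\sigma(D)/\beta}-1=\exp\Big(e^\lambda\sum_{\ell\in D}\mu_\ell(e^{z\rho_\ell/\beta}-1)\Big)-1.$$
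The last exponent is at most $2z\,r(D)/\beta$. This is below 1, because in both (a) and (b)
$$r(D)\le\Phi(D)\le\min\{\Phi(L),\Phi(\emptyset)\}\le\Theta.$$
So the expectation is at most $4z\,r(D)/\beta$. The claim follows from (8) and Markov's inequality.

*Step 4: The new scheme.* Call a receiver *good* if (5) and (6) hold. By Steps 2 and 3,
$$\Pr(\text{a given receiver is not good})\le4z\,\Phi(D)/\beta^2\le\beta/(2\Theta^2).\tag{9}$$
Divide all sampled covariances by $1+\beta$, and multiply all sampled rates by $1-7\beta$. A good message now uses no more power than it did originally, and has rate at least $(1-8\beta)R_m$. It has at most $4(R_m+t_m)/\eta$ parts, which equals (3).

The right side of (1) is nonincreasing in the noise covariance. At a good receiver, (5), concavity and (6) show that for $B\subseteq D$ it is at least
$$\ln\det\Big(I+(1+\beta)^{-2}\sum_{\ell\in B}\sigma_\ell T_\ell\Big)\ge(1+\beta)^{-2}f(B)\ge(1-7\beta)\sigma(B).$$
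So the surviving parts of $D$ form a decodable set.

In case (a), (4) and (9) show that all messages and receivers are good with probability at least $1-\beta$. Lowering the rates to $(1-\varepsilon)\mathbf R$ completes this case.

In case (b), keep a message only if both it and its receiver are good. The result is always valid, and each message is kept with probability at least $1-\beta$. The expected weighted sum is therefore at least $1-9\beta$ times the original one. ∎

Why does one sample serve all receivers? To preserve the noise covariance at a receiver, one would normally sample part $\ell$ according to its leverage $\operatorname{tr}A_\ell$, as in [10]. Leverage differs from one receiver to another. By (2), however, a part whose leverage reaches its rate can be decoded and removed. The rate therefore bounds the leverage at every receiver that treats the part as noise. As a result, the sampling rule uses the rates and powers of the given scheme but not the channel matrices.

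**Corollary:** *Consider the $K$-user multi-antenna broadcast channel with private messages and a total power constraint. Take any generalized rate-splitting scheme with $2^K-1$ Gaussian streams and joint decoding [4], [5], with sum rate $R_\Sigma$. A fraction $1-\varepsilon$ of every user's rate is achievable with at most*
$$4374\,\varepsilon^{-3}(K+R_\Sigma)\ln\big(18(2K+R_\Sigma)/\varepsilon\big)$$
*of these streams, after rescaling their precoders and reassigning their rates.*

*Proof of Corollary)* A stream with rate $r$ and covariance $Q$ may carry several messages. Cut it into parts $(\alpha_mr,\alpha_mQ)$, where $\alpha_m$ is the share of message $m$. The slack in (1) is concave in the fractions of the streams included in $B$. It is therefore smallest when each fraction is 0 or 1, so the scheme remains valid. Apply Theorem 1(a), and merge the surviving parts of each stream. ∎

We next show that the product of the rate and the logarithm in (3) cannot be avoided.

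***Theorem 2)*** *For all integers $G,n\ge1$, there are a Gaussian interference channel with $K=1+G5^n$ users and a tuple $\mathbf R\in\mathfrak R$ with the following properties. The rate $R_0$ lies in $[G\ln2,G]$, and all other rates are at most $\ln101$. Every valid scheme with rates at least $0.995\,\mathbf R$ splits message 0 into at least $Gn/5000$ parts.*

For $G\le5^n$, this number is at least $R_0\ln K/20000$. Since $\Theta\le8K$ here, it matches Theorem 1(a) up to a constant factor for each fixed $\varepsilon\le0.005$.

*Proof of Theorem 2)* Transmitter 0 has power $G$ and $G$ groups of $n$ antennas. Its receiver sees all these antennas through the identity matrix, without interference. For each group $\gamma$ and each $h\in\{0,\pm1,\pm10\}^n$, there is a single-antenna user of power 100. Its receiver hears its own input plus $h^{\mathsf T}X_{0,\gamma}$ plus noise, where $X_{0,\gamma}$ is the signal of group $\gamma$. Let $\|h\|_0$ count the nonzero entries of $h$, and put
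$$R_0=Gn\ln(1+1/n),\qquad R_{\gamma,h}=\ln101-\|h\|_0/n.$$

To achieve these rates, give each antenna of user 0 its own part, of power $1/n$ and rate $\ln(1+1/n)$. Give every other user one part of full power. At receiver $(\gamma,h)$, the set of all audible parts has $\Phi\le\ln101$, while every set missing the desired part has $\Phi\ge\ln101$. Hence some minimizer of $\Phi$ contains the desired part, and the scheme is valid.

Now take a valid scheme with rates at least $0.995\,\mathbf R$. Let message 0 have parts $\ell=1,\dots,s$, and put $\tau_\ell=\operatorname{tr}Q_\ell$. Then $\sum\tau_\ell\le G$. Decoding at receiver 0 gives $r_\ell\le\tau_\ell$.

Fix a receiver $(\gamma,h)$. Let $x_\ell$ be the power it receives from part $\ell$. Let $E$ be the set of parts of message 0 that it decodes, and let $\nu=\sum_{\ell\notin E}x_\ell$. Its own rate is at least $\ln101-\delta$, where $\delta=\|h\|_0/n+0.024\le1.024$. By (1),
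$$\ln101-\delta\le\ln\Big(1+\frac{100}{1+\nu}\Big),\qquad r(E)+\ln101-\delta\le\ln\Big(101+\sum_\ell x_\ell\Big).$$
The first inequality gives $\nu\le(e^\delta-1)/(1-e^\delta/101)\le2\delta$. The second gives $r(E)\le\delta+\sum x_\ell/100$. Hence
$$\sum_\ell\min(r_\ell,x_\ell)\le r(E)+\nu\le\frac{3\|h\|_0}{n}+0.072+\frac1{100}\sum_\ell x_\ell.\tag{10}$$

Call antenna $a$ *heavy* if $Q_\ell(a,a)>\tau_\ell/100$ for some $\ell$, and *light* otherwise. At most $100s$ antennas are heavy. In group $\gamma$, choose $h$ with independent symmetric entries. An entry is $\pm1$ at a heavy antenna. At a light antenna it is $\pm10$ with total probability $1/100$, and 0 otherwise.

Let $\tau_{\ell\gamma}$ be the power of part $\ell$ in group $\gamma$. Then $\mathbb Ex_\ell=\tau_{\ell\gamma}$. Expanding the square and using $|Q_\ell(a,a')|^2\le Q_\ell(a,a)Q_\ell(a',a')$ gives
$$\mathbb Ex_\ell^2\le3\tau_{\ell\gamma}^2+100\sum_{a\in\gamma\text{ light}}Q_\ell(a,a)^2\le4\tau_\ell\tau_{\ell\gamma}.$$
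Since $r_\ell\le\tau_\ell$ and $\min(\tau,x)\ge x/2-x^2/(16\tau)$,
$$\mathbb E\min(r_\ell,x_\ell)\ge\frac{r_\ell}{\tau_\ell}\,\mathbb E\min(\tau_\ell,x_\ell)\ge\frac{r_\ell\tau_{\ell\gamma}}{4\tau_\ell}.$$
Take expectations in (10) and sum over the groups:
$$0.172\,G\le\frac14\sum_\ell r_\ell\le\frac{300s}{n}+0.03\,G+0.072\,G+0.01\,G.$$
Thus $s\ge Gn/5000$. ∎

If no loss is allowed, the rate no longer bounds the number of parts. The number of transmit antennas still does.

***Theorem 3)*** *(a) Every tuple in $\mathfrak R$ is achieved by a valid scheme in which each message $m$ has at most*
$$\sum_{i=0}^{N_m^2}\binom{K-1}{i}$$
*parts. For $N_m=1$, this number is $K$.*

*(b) For every $K\ge2$, some single-antenna $K$-user interference channel has a tuple in $\mathfrak R$ for which one message needs $K$ parts.*

*(c) For every $K\ge2$, some multi-antenna $K$-user interference channel has a tuple in $\mathfrak R$ for which one message needs $2^{K-1}$ parts. The example can be chosen with arbitrarily small sum rate.*

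*Proof of Theorem 3)* (a) Let each receiver $j$ decode the set given by the Lemma, with noise covariance $Z_j$. By (2), it decodes a part $\ell$ of message $m$ exactly when
$$\operatorname{tr}\big(H_{jm}^\dagger Z_j^{-1}H_{jm}\,Q_\ell/r_\ell\big)\ge1.$$
This is a half-space condition on the point $Q_\ell/r_\ell$ in the space of Hermitian matrices, which has real dimension $N_m^2$. At most $K-1$ receivers do not want $m$. Shift their hyperplanes slightly so that none of the finitely many points lies on one. These hyperplanes form at most the stated number of cells [15, Sec. 6.1]. Merge the parts in each cell.

(b) Number the users $0,\dots,k$, where $k=K-1$. User 0 has power $K$, direct gain 1 and no interference. User $j\ge1$ has power 1, and its receiver hears $X_j+\sqrt{g_j}X_0$ plus noise, where $g_j=4^{-j}$. Define $F^*$ on $[0,K]$ by $F^*(0)=0$, with derivative $1/(1+v)$ on $[0,1]$ and $g_j/(2+g_jv)$ on $[j,j+1]$. Put
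$$R_0=F^*(K),\qquad R_j=\ln\frac{2+jg_j}{1+jg_j}.$$
To achieve these rates, use unit-power parts $i=0,\dots,k$ of rates $F^*(i+1)-F^*(i)$. Receiver 0 decodes them all in decreasing order. Receiver $j$ decodes parts $k,\dots,j$ and then its own message.

Conversely, take a valid scheme with these rates. Order the parts of message 0 by increasing $Q_\ell/r_\ell$. Represent them as consecutive intervals of lengths $Q_\ell$, starting at 0, and spread each rate uniformly over its interval. Let $F(v)$ be the rate in $[0,v]$.

By (2), receiver $j$ may be taken to decode exactly the parts above some endpoint $u_j$. Its rate forces $u_j\le j$. Condition (1) gives $F(v)\le\ln(1+v)$ and
$$F(v)-F(u_j)+R_j\le\ln\frac{2+g_jv}{1+g_ju_j}\qquad(v\ge u_j).$$
These inequalities hold first at endpoints, and then elsewhere because the right sides are concave and increasing. With $\Delta=F^*-F$, we get for $v\in[j,j+1]$
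$$\Delta(v)\ge\Delta(u_j)+\int_{u_j}^{j}\Big((F^*)'(w)-\frac{g_j}{1+g_jw}\Big)dw.$$
The integrand is positive, and $\Delta\ge0$ on $[0,1]$. By induction, $\Delta\ge0$ on $[0,K]$. Now $\Delta(K)=0$ forces $u_k=k$ and $\Delta(k)=0$. Repeating this gives $u_j=j$ for all $j$. So $1,\dots,k$ are endpoints, and $F(K)>F(k)$. Hence there are at least $K$ parts.

(c) Let $k=K-1$, $N=2^k$, $P>0$ and $c=\ln(1+P)$. User 0 has power $NP$, an identity channel without interference, and one antenna for each $S\subseteq\{1,\dots,k\}$. User $j\ge1$ has power $NP/2$ and one antenna for each $S\ni j$. For each such $S$, its receiver hears $X_{j,S}+\sqrt{1+P}\,X_{0,S}$ plus noise. The rates $R_0=Nc$ and $R_j=Nc/2$ are achieved with one part per antenna, by decoding the interference first.

In any valid scheme with these rates, every user has total covariance $PI$, and receiver $j$ has no undecoded interference. Let $E_j$ be the set of parts of message 0 that it decodes. The parts outside $E_j$ then vanish on the antennas $S\ni j$.

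By (1), $R_j+r(E_j)\le Nc$. So the parts outside $E_j$ carry rate at least $Nc/2$ over the other $N/2$ antennas. They must use all the power there, and the parts in $E_j$ vanish there. Thus a part with power on antenna $S$ lies in $E_j$ exactly when $j\in S$. No part serves two antennas, so $N$ parts are needed. The sum rate tends to zero with $P$. ∎

## III. DISCRETE MEMORYLESS NETWORKS

Theorem 1 relies on the freedom to rescale a Gaussian codeword. We now show that its conclusion fails for general channels, even when all rates are bounded. In this section, rates and entropies are in bits.

A *superposition scheme* for a discrete memoryless interference channel has a time-sharing variable $Q$ and one auxiliary variable $U_\ell$ per part. All alphabets are finite but otherwise arbitrary, and the $U_\ell$ are independent given $Q$. Each input is a function of $Q$ and the auxiliary variables of its message. Receiver $j$ must have a set $D_j$, containing its own parts, such that
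$$r(B)\le I(U_B;Y_j\mid U_{D_j\setminus B},Q)\quad\text{for all }B\subseteq D_j.\tag{11}$$
By [9], maximum likelihood decoding does not enlarge the region of these ensembles. Merging again shows that $2^{K-1}$ parts per message suffice.

***Theorem 4)*** *For every $K\ge2$, there is a $K$-user discrete memoryless interference channel on which a superposition scheme achieves $\mathbf R=(\frac12,\frac14,\dots,\frac14)$, and the following hold for the message of rate $\frac12$.*

*(a) For some $\varepsilon_K>0$, every superposition scheme with rates at least $(1-\varepsilon_K)\mathbf R$ splits it into at least $2^{K-1}$ parts.*

*(b) Every superposition scheme with rates at least $0.99\,\mathbf R$ splits it into at least $e^{(K-1)/32}/50$ parts.*

*Proof of Theorem 4)* Let $k=K-1$. The input of user 0 consists of a bit $X_{0,S}$ for each $S\subseteq\{1,\dots,k\}$. The input of user $j\ge1$ is a bit $X_j$. At each use, the channel draws a uniform set $S$ and a fair coin, and shows both to all receivers.

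- On heads, receiver 0 and all receivers $j\in S$ observe $X_{0,S}$.
- On tails, each receiver $j\in S$ observes $X_j\oplus X_{0,S}$.

All other observations are erased. To achieve $\mathbf R$, take independent uniform inputs, and give each bit $X_{0,S}$ its own part of rate $2^{-k-1}$. Receiver $j$ decodes its own message and the parts with $S\ni j$.

Now take a scheme with rates at least $(1-\varepsilon)\mathbf R$. Let $L_0$ be the set of parts of message 0, with $|L_0|=s$. For $j\ge1$, put $E_j=D_j\cap L_0$. Define the *pattern* of $\ell\in L_0$ as $\Pi_\ell=\{j\ge1:\ell\in E_j\}$. For a fixed set $S$, write $e_S(E)=H(X_{0,S}\mid U_E,Q)$.

Apply (11) at receiver $j$ to its own parts, and then to its own parts together with $E_j$. Apply it also at receiver 0 to any $B\subseteq L_0$. This gives
$$\mathbb E\big[\mathbf 1\{j\in S\}\,e_S(E_j)\big]\le\frac\varepsilon2,\qquad r(E_j)\le\frac{1+\varepsilon}4,\qquad 2r(B)\le\mathbb E\,e_S(L_0\setminus B).\tag{12}$$

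Given $S$ and $Q$, the variable $f=(-1)^{X_{0,S}}$ is a function of independent variables. It has the Efron-Stein decomposition [16]: $f=\sum_{T\subseteq L_0}f_T$, where the $f_T$ are orthogonal and $\mathbb E[f\mid U_E]=\sum_{T\subseteq E}f_T$. Let $\mathcal T$ be a random set that equals $T$ with conditional probability $\mathbb Ef_T^2$. The conditional probability that $\mathcal T\not\subseteq E$ is then $\mathbb E\operatorname{Var}(f\mid U_E)$.

The binary entropy of $p$ lies between $4p(1-p)$ and $\sqrt{4p(1-p)}$. Together with Jensen's inequality, this gives
$$\Pr(\mathcal T\not\subseteq E\mid S)\le e_S(E)\le\Pr(\mathcal T\not\subseteq E\mid S)^{1/2}.$$
Let $\Lambda=\max_{\ell\in\mathcal T}|S\setminus\Pi_\ell|$, with $\Lambda=0$ if $\mathcal T$ is empty. It is at most the number of $j\in S$ with $\mathcal T\not\subseteq E_j$. So (12) yields
$$\mathbb E\Lambda\le k\varepsilon/2,\qquad 2r(B)\le\mathbb E\big[\Pr(\mathcal T\cap B\ne\emptyset\mid S)^{1/2}\big].\tag{13}$$

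(a) Let $\varphi(\Pi)$ be twice the total rate of the parts with pattern $\Pi$. Let $\mathcal A$ be a family of patterns closed under taking subsets, and put $B=\{\ell:\Pi_\ell\in\mathcal A\}$. If $S\notin\mathcal A$ and $\mathcal T$ meets $B$, then $\Lambda\ge1$. Hence (13) gives
$$\varphi(\mathcal A)\le2^{-k}|\mathcal A|+\sqrt{k\varepsilon/2}.$$

Suppose that schemes with $s<2^k$ exist for arbitrarily small $\varepsilon$. Along a subsequence, $\varphi$ converges to a probability distribution supported on fewer than $2^k$ patterns. The limit satisfies $\varphi(\mathcal A)\le2^{-k}|\mathcal A|$ for every such $\mathcal A$. By (12), its mean pattern size is at most $k/2$, which is the mean of the uniform distribution. This forces equality for all the families $\{\Pi:|\Pi|\le i\}$.

Now apply the inequality to $\{\Pi':|\Pi'|<|\Pi|\}\cup\{\Pi\}$. It gives $\varphi(\Pi)\le2^{-k}$ for every $\Pi$, which contradicts the size of the support.

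(b) Take $\varepsilon=0.01$ and $B=\{\ell:|\Pi_\ell|\le3k/4\}$. Summing the bound on $r(E_j)$ over $j$ gives $r(L_0\setminus B)\le(1+\varepsilon)/3$. Thus $r(B)\ge(1-5\varepsilon)/6$, and (13) gives
$$\Pr(\mathcal T\cap B\neq\emptyset)\ge(0.95/3)^2>0.1.$$
For $\ell\in B$, the variable $|S\setminus\Pi_\ell|$ counts heads in at least $k/4$ fair tosses. By Hoeffding's inequality, it is below $k/16$ with probability at most $e^{-k/32}$. A union bound over $B$ and Markov's inequality give
$$0.1-s\,e^{-k/32}\le\Pr(\Lambda\ge k/16)\le8\varepsilon=0.08.$$
Hence $s\ge e^{k/32}/50$. ∎

## CONCLUSION

For superposition coding without binning on discrete memoryless networks, the count $2^{K-1}$ of [1] cannot be reduced, and a 1% loss does not remove the exponential growth. For sums of independent Gaussian codewords with joint decoding, far fewer parts are needed. With a fixed fractional loss, the number of parts per unit rate is logarithmic in the size of the network, and this order is tight when the loss is small. With no loss, $K$ parts suffice for a message sent from one antenna.

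Our constants are large, and we have not shown that the factor $\varepsilon^{-3}$ is necessary. The exact lossless order for a fixed number $N\ge2$ of transmit antennas remains open, as does the effect of allowing Marton binning or dirty paper coding.
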